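# Limits on the identification of distributions for risks from scores and area metrics

Claude

*Autonomous unpublished manuscript*

## Abstract

For a calibrated prediction model, the mean and c-statistic identify the distribution of risks in any family of continuous, strictly increasing CDFs on [0,1] whose members are determined by any two quantiles. We show how far additional performance metrics can take this result. Suppose the mean is reported with $r$ scores (such as the Brier score and log loss) and $s$ weighted areas under the ROC curve (such as the c-statistic and average precision). Under regularity and nondegeneracy conditions that these four metrics satisfy, the $1+r+s$ numbers can guarantee identification of at most $1+\max(r,s)$ parameters. At every mean and c-statistic, we construct a family with one more parameter, determined by as many quantiles as it has parameters, in which a continuum of members agree on every reported metric. The bound is attained for all $r$ and $s$. In particular, adding average precision to the mean and c-statistic guarantees a third parameter, adding the Brier score does not, and the mean with all four metrics cannot guarantee a fourth.

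## Background

Planning the validation of a risk prediction model calls for a distribution of risks (Riley et al. 2021), which often has to be reconstructed from published summaries. Sadatsafavi, Lee, and Petkau (2024) proved that the mean and c-statistic determine this distribution within any family in which two quantiles do. They also showed that the median or mode cannot in general replace the mean.

Many studies report further metrics, and one would like to use them to fit more flexible families. We consider two kinds. *Scores* are averages over individuals of a function of their risk. *Area metrics* are weighted areas under the receiver operating characteristic (ROC) curve. Given the mean, $r$ scores, and $s$ area metrics, a count of equations suggests that $1+r+s$ parameters might be recovered.

For each kind separately, this count can be achieved. Classical sign-change arguments (Karlin and Studden 1966) do so with ordinary moments, which are scores, and with L-moments (Hosking 1990), which correspond to area metrics. The closest work involving both kinds is by Dimitriadis et al. (2023), who bound the number of crossings of ROC curves, and of curves of expected scores, in terms of the crossings of the CDFs. Su, Yuan, and Zhu (2013) showed, by an approximation for curves with two linear pieces, that average precision separates tests with equal c-statistics. We know of no result on how many parameters the two kinds of metrics identify jointly.

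We prove that, under a nondegeneracy condition, the sharp bound is $1+\max(r,s)$. For area metrics of the L-moment type, which include the c-statistic, we prove more. Provided the functions defining the metrics do not depend on the mean, the two kinds together guarantee exactly as many parameters as the better kind alone.

## Notation and definitions

All CDFs $F$ are continuous and strictly increasing on $[0,1]$, with $F(0)=0$ and $F(1)=1$. The risk is $\pi\sim F$, with mean $m$, and the model is calibrated: $Y\mid\pi\sim\text{Bernoulli}(\pi)$. Put

$$q(u)=F^{-1}(1-u),\qquad L(u)=\int_0^u q(t)\,dt.$$

The *hit curve* $L$ gives the proportion of the population who are true positives when the fraction $u$ at highest risk is flagged. For $0<u<1$, its graph lies in the triangle $\Delta=\{(u,v):mu<v<\min(u,m)\}$. The linear map $(u,v)\mapsto((u-v)/(1-m),\,v/m)$ carries it to the ROC curve. We call $q$ *regular* if it is infinitely differentiable on $[0,1]$ with $q'<0$. The distribution then has a smooth, positive density.

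A *score* and an *area metric* are, respectively, quantities of the form

$$S=\mathbb E\,\varphi(\pi),\qquad W=\int_0^1\!\int_{mu}^{L(u)}w(u,v)\,dv\,du.$$

Here $\varphi''$ is continuous on $(0,1)$, $w$ is continuous on $\Delta$, and both $x(1-x)\varphi''(x)$ and $u(1-u)w(u,v)$ are bounded. Unless stated otherwise, $\varphi$ and $w$ may depend on $m$.

The Brier score has $\varphi''=-2$, and the log loss has $\varphi''=-1/\{x(1-x)\}$. The c-statistic and the average precision (AP, the area under the precision-recall curve) can be written in terms of $L$ (Su, Yuan, and Zhu 2013):

$$c=\frac12+\frac{1}{m(1-m)}\int_0^1(L-mu)\,du,\qquad
\mathrm{AP}=\frac1m\int_0^1\frac{LL'}{u}\,du=\frac m2+\frac1{2m}\int_0^1\frac{L^2}{u^2}\,du. \tag{1}$$

The last equality is an integration by parts. Given $m$, these two metrics are therefore equivalent to the area metrics with weights $1$ and $v/u^2$.

A *report* consists of the mean, $r$ scores, and $s$ area metrics. From now on, we write $\varphi=(\varphi_1,\dots,\varphi_r)$ and $w=(w_1,\dots,w_s)$. A report is *diffuse* if, for every $m$:

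- no nontrivial linear combination of the $\varphi_i''$ vanishes on an open interval;
- no nontrivial linear combination of the $w_j$ vanishes on a nonempty open subset of $\Delta$.

For real-analytic functions this is just linear independence. Any selection from the four metrics above is thus diffuse.

Two distributions *meet* at $x\in(0,1)$ if $F_1(x)=F_2(x)$. These points correspond one-to-one to the zeros of $q_1-q_2$ in $(0,1)$. A family is *$k$-quantile-identifiable* if any $k$ distinct quantiles determine a member, that is, if distinct members meet at most $k-1$ times.

The *capacity* $\kappa$ of a report is the least number of meeting points of two distinct distributions for which all the reported values agree. A report identifies the members of every $k$-quantile-identifiable family if and only if $k\le\kappa$. The lemma of Sadatsafavi, Lee, and Petkau (2024) says that $\{m,c\}$ has $\kappa\ge2$.

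## Theorems

**Theorem 1.** *Consider a diffuse report with $n=\max(r,s)\ge1$, and any $m\in(0,1)$ and $c\in(1/2,1)$. There is a family of distributions with smooth, positive densities, indexed by an open subset of $\mathbb R^{n+2}$, such that:*

- *the family is $(n+2)$-quantile-identifiable;*
- *it contains a curve of distinct members on which all the reported values are constant;*
- *this curve passes through a member with mean $m$ and c-statistic $c$.*

*In particular, $\kappa\le1+\max(r,s)$.*

**Theorem 2.** *Consider a diffuse report with $r,s\ge1$, in which $\varphi$ and $w$ do not depend on $m$, and $w$ is a function of $u$ alone. Let $\kappa_S$ be the capacity of the mean with the scores, and $\kappa_W$ that of the mean with the area metrics. Then $\kappa=\max(\kappa_S,\kappa_W)$.*

**Theorem 3.** *The bound $1+\max(r,s)$ is attained:*

- *for all $r$ and $s$ with $r+s\ge1$, by the scores $\mathbb E\pi^2,\dots,\mathbb E\pi^{r+1}$ and the weights $1,u,\dots,u^{s-1}$;*
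- *by $\{m,c,\mathrm{AP}\}$, which has capacity 3. The capacity remains 3 if the Brier score, the log loss, or both are added.*

## Proof

The idea is as follows. A small bump in the hit curve changes the area metrics according to its width on the scale of ranks $u$. It changes the scores according to its width on the scale of risks $x=q(u)$. The ratio of the two widths is $|q'|$, which we are free to choose. One set of alternating bumps can therefore be made to cancel in both kinds of metrics.

### From a perturbation to a family

Given *turning points* $0<u_0<\dots<u_n<1$, let $\Pi(u)=\prod_{i=0}^n(u_i-u)$. Let $\mathcal C$ be the convex cone of functions $h$ satisfying

$$h(0)=h(1)=0,\qquad h'(u)=u(1-u)\,e(u)\,\Pi(u),$$

for some smooth, positive function $e$ on $[0,1]$. It is nonempty because $\Pi$ takes both signs.

For $a,b\in(0,1)$ with $\Pi(a)>0>\Pi(b)$, let $\chi_{a,b}(u)=1\{u>a\}-1\{u>b\}$. There is a sequence of functions $h\in\mathcal C$ along which

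$$\int_0^1 fh\to\int_0^1 f\chi_{a,b},\qquad h(u_i)\to\chi_{a,b}(u_i)\quad(0\le i\le n), \tag{2}$$

for every continuous $f$ on $(0,1)$ with $u(1-u)f$ bounded. To obtain it, take $h(u)=\int_0^u(\rho_a-\rho_b)+\varepsilon h_0(u)$. Here $h_0\in\mathcal C$ is fixed, $\varepsilon\downarrow0$, and $\rho_a,\rho_b$ are smooth probability densities whose supports shrink to $a$ and $b$.

We say that a set of vectors *positively spans* $\mathbb R^d$ if its nonnegative combinations fill $\mathbb R^d$. For a finite set, this property survives small perturbations. We also use the fact that a convex set in $\mathbb R^d$ has the same interior as its closure.

For regular $q$, define the $\mathbb R^{r+s}$-valued function

$$G_q(u)=\big(\varphi''(q(u))\,|q'(u)|,\ w(u,L(u))\big).$$

**Lemma.** *Suppose $q$ is regular, the components of $G_q$ are linearly independent, and $\int_0^1G_qh=0$ for some $h\in\mathcal C$. Then there is a family as in Theorem 1 whose curve passes through $q$.*

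*Proof.* By linear independence, there are smooth functions $h_1,\dots,h_{r+s}$, compactly supported in $(0,1)$, such that $\int G_qh_j$ is the $j$th unit vector. For $(t,y)$ near the origin of $\mathbb R\times\mathbb R^{r+s}$, the function

$$\tilde q=q+th'+\sum_jy_jh_j'$$

is regular and has the same mean as $q$. Let $M(t,y)$ be its vector of scores and area metrics.

Uniformly in $(t,y)$, the product $\tilde q(1-\tilde q)$ is at least a constant multiple of $u(1-u)$. So $\varphi'(\tilde q)$ grows at most logarithmically at the endpoints, while $h$ and $h'$ are $O(u(1-u))$. Dominated convergence shows that $M$ is continuously differentiable. At the origin, the $t$-derivative of the scores is

$$\int_0^1\varphi'(q)\,h'=\int_0^1\varphi''(q)\,|q'|\,h,$$

and that of the area metrics is $\int w(u,L)\,h$. Hence $\partial_tM=\int G_qh=0$, and similarly $\partial_yM$ is the identity. The implicit function theorem gives a continuously differentiable $y(t)$, with $y(0)=y'(0)=0$, such that $M(t,y(t))$ is constant.

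Let $e$ be the positive factor in $h'$. For polynomials $P$ of degree at most $n$, set

$$q_{t,P}=q+th'+\sum_jy_j(t)h_j'+u(1-u)\,e\,P.$$

These functions are regular for $(t,P)$ near the origin of $\mathbb R^{n+2}$, and the report is constant on the curve $P=0$. For two different parameter values,

$$\frac{q_{t,P}-q_{\bar t,\bar P}}{u(1-u)e}=(t-\bar t)\,\Pi+\sum_j\{y_j(t)-y_j(\bar t)\}\frac{h_j'}{u(1-u)e}+P-\bar P.$$

If $t=\bar t$, this has at most $n$ zeros. Otherwise, differentiate $n+1$ times in $u$. The first term gives $\pm(n+1)!\,(t-\bar t)$, and $P-\bar P$ gives zero. Since $y'$ is continuous and $y'(0)=0$, the sum contributes less than $|t-\bar t|$ in absolute value once the range of $t$ is small enough. The $(n+1)$th derivative therefore never vanishes. By Rolle's theorem, the two members meet at most $n+1$ times. ∎

### Proof of Theorem 1

The regular functions $q$ with mean $m$ form a convex set, on which the c-statistic is affine by (1). They come arbitrarily close in $L^1$ to the constant $m$ and to the indicator of $[0,m]$, for which (1) gives $1/2$ and $1$. We can therefore start from a regular $q$ with the required $m$ and $c$. We modify it twice, keeping both values fixed.

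*Step 1: choosing the turning points.* Fix $N$ distinct points of $(0,1)$, where $N$ is large. Take triples $(t_l,v_l,x_l)$, with $t_1<\dots<t_N$, sufficiently close to the values of $(u,L(u),q(u))$ at these points. We can give the hit curve value $v_l$ and slope $x_l$ at $t_l$ by adding to $L$ the function

$$\sum_l\big[\{v_l-L(t_l)\}\,g_0(u-t_l)+\{x_l-q(t_l)\}\,g_1(u-t_l)\big].$$

Here $g_0,g_1$ are fixed smooth functions with small support and zero integral, satisfying $g_0(0)=g_1'(0)=1$ and $g_0'(0)=g_1(0)=0$. This change preserves regularity, $m$, and $c$.

Because the report is diffuse, the preimage of a proper linear subspace under $\varphi''$ or $w$ is closed and has empty interior. Choosing the triples one at a time, we can thus make any $r$ of the vectors $\varphi''(x_l)$ linearly independent, and likewise any $s$ of the vectors $w(t_l,v_l)$. We keep the notation $q$ and $L$ for the modified functions.

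Next we use Ramsey's theorem (Ramsey 1930), in the manner of Erdős and Szekeres (1935). It states that any two-coloring of the $d$-element subsets of a sufficiently large finite set has a subset of prescribed size on which the coloring is constant. Color each $r$-element set of indices by the sign of the determinant of its vectors $\varphi''(x_l)$, taken in order of $l$. Color the $s$-element sets in the same way using $w(t_l,v_l)$. For $N$ large enough, two applications give $n+1$ indices on which both colorings are constant. Call the corresponding points $u_0<\dots<u_n$, and put

$$A_i=\varphi''(q(u_i)),\qquad B_i=w(u_i,L(u_i)).$$

The $A_i$ span $\mathbb R^r$, and the $B_i$ span $\mathbb R^s$. By Cramer's rule, any $r+1$ consecutive vectors $(-1)^iA_i$ satisfy a linear relation with positive coefficients, because all the determinants involved have the same sign. We add these relations over all consecutive blocks, and do the same for the $B_i$. This gives

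$$\sum_{i=0}^n(-1)^i\alpha_iA_i=0,\qquad\sum_{i=0}^n(-1)^i\beta_iB_i=0,\qquad\alpha_i,\beta_i>0. \tag{3}$$

If $r$ or $s$ is zero, the corresponding relation is vacuous, and we set its coefficients to 1.

Choose $K>1$ with $1/K<\alpha_i/\beta_i<K$ for all $i$, and define

$$Z_i^-=(-1)^i(KA_i,\,B_i),\qquad Z_i^+=(-1)^i(A_i/K,\,B_i).$$

These vectors span $\mathbb R^{r+s}$ linearly, since their span contains every $(A_i,0)$ and $(0,B_i)$. Also, $(-1)^i(\alpha_iA_i,\beta_iB_i)$ is a combination of $Z_i^-$ and $Z_i^+$ with strictly positive coefficients. By (3), a strictly positive combination of all the $Z_i^\pm$ is zero. Hence they positively span $\mathbb R^{r+s}$.

*Step 2: choosing the slopes.* Write $\sigma=-q'$. For small $\eta>0$, take a smooth, positive function $\sigma_\eta$, bounded above uniformly in $\eta$, that equals:

- $K$ on each interval $[u_i-\eta,\,u_i-\eta^2]$;
- $1/K$ on each interval $[u_i+\eta^2,\,u_i+\eta]$;
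- $\sigma$ outside the intervals $[u_i-2\eta,\,u_i+2\eta]$.

The integrals $\int(\sigma_\eta-\sigma)u^j\,du$, for $j=0,1,2$, are $O(\eta)$. We make them zero by adding to $\sigma_\eta$ a combination, with $O(\eta)$ coefficients, of three fixed smooth functions compactly supported in $(0,u_0)$. Positivity is retained for small $\eta$.

Let $q_\eta(u)=1-\int_0^u\sigma_\eta$. The identities

$$\int_0^1\sigma=1,\qquad m=\int_0^1u\,\sigma,\qquad\int_0^1L=\int_0^1(u-u^2/2)\,\sigma$$

show that $q_\eta$ is regular with the same $m$ and $c$. As $\eta\to0$, $q_\eta$ and its hit curve converge uniformly to $q$ and $L$. Therefore

$$\frac{(-1)^i}{\eta}\int_{u_i-\eta}^{u_i}G_{q_\eta}\to Z_i^-,\qquad\frac{(-1)^i}{\eta}\int_{u_i}^{u_i+\eta}G_{q_\eta}\to Z_i^+. \tag{4}$$

Fix $\eta$ so small that the $2(n+1)$ signed averages in (4) positively span $\mathbb R^{r+s}$.

*Step 3: choosing the perturbation.* Let $\mathcal C$ have turning points $u_0,\dots,u_n$, and let $\Lambda(h)=\int G_{q_\eta}h$. The sign of $\Pi$ just to the left of $u_i$ is $(-1)^i$. In (2), place one of $a,b$ at $u_i\pm\eta$, and let the other tend to $u_i$ from the opposite side. This shows that the closure of the convex cone $\Lambda(\mathcal C)$ contains all the signed averages in (4).

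Hence $\Lambda(\mathcal C)=\mathbb R^{r+s}$. In particular, the components of $G_{q_\eta}$ are linearly independent, and $\Lambda(h)=0$ for some $h\in\mathcal C$. The Lemma completes the proof. ∎

### Proof of Theorem 2

Adding metrics cannot lower the capacity, so we only need $\kappa\le\max(\kappa_S,\kappa_W)$. This maximum is finite by Theorem 1. It is at least 1, because CDFs with equal means must meet. In this proof, we denote it by $n+1$.

Take a pair of distributions attaining $\kappa_W$, and set

$$f=w,\qquad h_*=L_1-L_2. \tag{5}$$

Separately, take a pair attaining $\kappa_S$, and set

$$f(u)=\varphi''(1-u),\qquad h_*(u)=\int_{1-u}^1(F_2-F_1). \tag{6}$$

In both cases, $\int fh_*$ is the difference between the metrics of the pair; for (6), this follows from two integrations by parts. So in both cases $\int fh_*=0$, $h_*(0)=h_*(1)=0$, and $h_*'$ is continuous with at most $n+1$ zeros in $(0,1)$.

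*Step 1: standardizing the perturbations.* We claim that, in each case, there are turning points $u_0,\dots,u_n$ and a function $h\in\mathcal C$ with

$$\int_0^1fh=0,\qquad h(u_i)=(-1)^i\quad(0\le i\le n). \tag{7}$$

Let $f$ have $d$ components, and let $\Psi$ be an antiderivative of $f$. It grows at most logarithmically at the endpoints. Exchanging the two distributions if necessary, assume $h_*'>0$ just to the right of 0.

The vectors $\Psi(b)-\Psi(a)$ with $h_*'(a)>0>h_*'(b)$ positively span $\mathbb R^d$. If they did not, some $\lambda\ne0$ would have nonnegative inner product with all of them. There would then be a constant $C$ with $(C-\lambda\cdot\Psi)h_*'\ge0$ throughout $(0,1)$. This function integrates to $\lambda\cdot\int fh_*=0$. So $\lambda\cdot\Psi$ would be constant, which is impossible for a diffuse report.

Select finitely many pairs $(a,b)$ whose vectors already positively span $\mathbb R^d$. As turning points, take the sign changes of $h_*'$. If there are fewer than $n+1$, add points to the right of these and of all the selected pairs. Then $\Pi(a)>0>\Pi(b)$ for every selected pair.

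Consider the linear map

$$T(h)=\Big(\int_0^1fh;\ h(u_0),\,-h(u_1),\,\dots,\,(-1)^nh(u_n)\Big).$$

Suppose that $(0;1,\dots,1)$ is not in the convex cone $T(\mathcal C)$. Then some nonzero linear functional $(\lambda;\nu)$ is nonnegative on this cone and has $\sum_i\nu_i\le0$. Letting $a$ and $b$ in (2) tend to $u_i$ from opposite sides gives $\nu_i\ge0$ for each $i$. Thus $\nu=0$. Applying (2) to the selected pairs now gives $\lambda\cdot\{\Psi(b)-\Psi(a)\}\ge0$ for all of them, so $\lambda=0$. This contradiction proves (7).

*Step 2: matching the two scales.* Let $h$ satisfy (7) for the area metrics. Let $p$ satisfy it for the scores, with its own turning points. Both functions move strictly monotonically between the successive values $0,1,-1,\dots,(-1)^n,0$. So there is an increasing homeomorphism $\tau$ of $[0,1]$ that matches their turning points and satisfies $h=p\circ\tau$. The use of a reparameterization to obtain orthogonality is borrowed from the converse four-vertex theorem and its extension to Chebyshev systems (Gluck 1971; Tabachnikov 2007).

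Away from the endpoints and turning points, $\tau$ is smooth with $\tau'>0$. At such a point $z$, we have $h'(z)=0$ and $h''(z)\ne0$. Hence

$$\operatorname{sign}(u-z)\,|h(u)-h(z)|^{1/2}$$

is smooth near $z$, with positive derivative. The same holds for $p$ near $\tau(z)$, and $\tau$ carries one of these local coordinates to the other. Thus $\tau$ is smooth with $\tau'>0$ on all of $[0,1]$, and $q=1-\tau$ is regular. A change of variable gives

$$\int_0^1\varphi''(q)\,|q'|\,h\,du=\int_0^1\varphi''(1-y)\,p(y)\,dy=0.$$

Since also $\int wh=0$, we have $\int G_qh=0$.

*Step 3: securing linear independence.* Let an open interval $J$, with closure in $(0,u_0)$, shrink to a point. The spaces of coefficient vectors $\xi$ for which $\xi\cdot G_q$ vanishes outside $J$ decrease, so they eventually stabilize. By continuity, we can therefore fix $J$ such that any combination vanishing outside $J$ vanishes everywhere.

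Replace $p$ by $p+g$, where $g\ne0$ is smooth, is compactly supported in $\tau(J)$, and satisfies $\int\varphi''(1-y)g(y)\,dy=0$. After scaling $g$ down, $p+g$ remains in its cone and satisfies (7). Step 2 then gives a regular $\tilde q\ne q$, equal to $q$ outside $J$, with $\int G_{\tilde q}h=0$.

Suppose $(\lambda,\mu)\cdot G_{\tilde q}\equiv0$. Because $w$ depends only on $u$, the function $(\lambda,\mu)\cdot G_q$ vanishes outside $J$, and hence everywhere. Subtracting the two identities and integrating gives $\psi\circ\tilde q=\psi\circ q$, where $\psi=\lambda\cdot\varphi'$.

Thus $\psi$ is invariant under the increasing homeomorphism $\theta=\tilde q\circ q^{-1}$. Take a component interval of the nonempty open set $\{x:\theta(x)\ne x\}$. All orbits of $\theta$ in this interval converge to the same endpoint, which lies in $(0,1)$. By continuity, $\psi$ is constant on the interval. As the report is diffuse, $\lambda=0$, and then $\mu=0$.

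The Lemma now applies to $\tilde q$ and gives $\kappa\le n+1$. ∎

### Proof of Theorem 3

All the reports in question are diffuse, so Theorem 1 supplies the upper bounds. For the lower bounds, take two distinct distributions with the same report.

For the first report, we use the classical argument. The function $h_*$ in (5) is orthogonal to all polynomials of degree less than $s$. It has at least $s$ zeros in $(0,1)$, since otherwise one such polynomial would have the same sign changes. It also vanishes at 0 and 1, so Rolle's theorem gives at least $s+1$ meeting points. In the same way, (6) gives at least $r+1$.

For $\{m,c,\mathrm{AP}\}$, put $h=L_1-L_2$ and $\omega=(L_1+L_2)/u^2$. By (1), $\int h=\int\omega h=0$. Concavity makes each $L_i(u)/u$ positive and decreasing, so $\omega$ is strictly decreasing. If $h$ had fewer than two zeros in $(0,1)$, it would change sign at its only zero $z$. Then $\{\omega-\omega(z)\}h$ would have one strict sign away from $z$ and yet integrate to zero. Hence $h$ has at least two interior zeros, and Rolle's theorem gives three meeting points. ∎

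## Brief examples

*A three-parameter family.* Adding a constant to the logit of a beta variable, as in an intercept update, gives the generalized beta family of Libby and Novick (1982). The odds $y=\pi/(1-\pi)$ have density proportional to $y^{\alpha-1}(1+\lambda y)^{-\alpha-\beta}$, with $\alpha,\beta,\lambda>0$. For two distinct parameter values, the derivative of the log density ratio is a nonzero rational function whose numerator has degree at most two. The densities therefore agree at most three times, and the CDFs meet at most twice. By Theorem 3, $\{m,c,\mathrm{AP}\}$ identifies all three parameters.

*Distributions that are far apart.* The Lemma is a local construction, but the ambiguity need not be small. Let $g$ be an increasing homeomorphism of $[0,1]$ with $g(x)>x$ on $(0,1)$. The area $\gamma=\int(g-g^{-1})$ can be taken arbitrarily close to 1. For $z\in\mathbb R^{n+2}$ with $\sum|z_i|=1$, divide $[0,1]$ into consecutive intervals of lengths $|z_i|$. Let $F_z$ map the $i$th interval onto itself by a rescaled copy of $g$ if $z_i>0$, and of $g^{-1}$ if $z_i<0$. Then $F_{-z}=F_z^{-1}$.

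As in the proof of the Hobby–Rice theorem (Hobby and Rice 1965; Pinkus 1976), we apply the Borsuk–Ulam theorem: a continuous map from the $(n+1)$-sphere to $\mathbb R^{n+1}$ agrees at some antipodal pair. This yields $z$ with $\int x^j(F_z-F_{-z})\,dx=0$ for $0\le j\le n$. The two distributions share their first $n+1$ moments. Each CDF is the quantile function of the other, so they also share their first $n+1$ L-moments. They thus agree on the first report of Theorem 3 with $r=s=n$. They meet at most $n+1$ times, and

$$\int_0^1|F_z-F_{-z}|=\gamma\sum_iz_i^2\ge\frac{\gamma}{n+2}.$$

For $n=1$, two CDFs that meet only twice can have the same mean, c-statistic, and Brier score while enclosing an area greater than 0.33.

## Remarks

Within a diffuse report, guaranteed identification of $k$ parameters requires at least $k-1$ metrics of the same kind in addition to the mean. For an investigator who already has the mean and c-statistic, average precision therefore offers a guarantee that the Brier score and log loss, each taken as the third metric, cannot.

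Capacity concerns all quantile-identifiable families at once, as does the lemma of Sadatsafavi, Lee, and Petkau (2024). In a particular family, a mixed report may identify more parameters. Our results show that a proof of this must use some property beyond quantile-identifiability. They concern population values, and do not address sampling error or miscalibration.

Can diffuseness be dropped? It excludes metrics confined to part of the range, such as smoothed versions of net benefit at a fixed threshold or of a partial area under the curve. In the Appendix, we show that the contributions of such metrics can add in full, so the condition cannot simply be removed. We also show that one conclusion needs no such condition. If a list of scores includes the Brier score, and their defining functions do not depend on $m$, then adding the c-statistic never raises its capacity.

## Appendix

*A report that is not diffuse and has $\kappa\ge1+r+s$.* Let $r,s\ge1$. Take the $\varphi_i''$ to be nonzero, nonnegative, continuous functions supported on disjoint closed subintervals of $(\sqrt m,1)$. Choose weights $w_j(u)$ in the same way. For two distinct distributions with the same report, put $h=L_1-L_2$ and

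$$D(x)=\int_x^1(F_2-F_1)=\max_u\{L_1(u)-xu\}-\max_u\{L_2(u)-xu\}.$$

Since $\int\varphi_i''D=0$, we can select $r$ distinct zeros of $D$ in $(\sqrt m,1)$. Call the smallest $x_*$. Likewise, we can select $s$ zeros of $h$ in $(\sqrt m,1)$, with smallest $u_*$. Both functions vanish at 1. Rolle's theorem gives $r$ meeting points with risk above $x_*$, and $s$ with rank $u$ above $u_*$. These two groups are disjoint, because $u\,q_i(u)<m$.

To find one more, let $a_i=1-F_i(x_*)<\sqrt m$ be the maximizer of $L_i(u)-x_*u$. From $D(x_*)=0$ we obtain $h(a_1)\ge0\ge h(a_2)$. So $h$ has a zero $z$ in the closed interval between $a_1$ and $a_2$. Rolle's theorem gives a meeting point with rank in $(z,u_*)$. Its rank exceeds $\min(a_1,a_2)$, so its risk is below $x_*$. It therefore belongs to neither group.

*The c-statistic after the Brier score.* Consider the mean together with any expectations $\mathbb E\varphi_i(\pi)$, one of which is the Brier score. Here the $\varphi_i$ need only be continuous on $[0,1]$ and independent of $m$, so net benefits at fixed thresholds are allowed. Let distinct CDFs $H_1,H_2$ agree on this report, and put $D(x)=\int_0^x(H_1-H_2)$. Equal means and Brier scores give $D(1)=0$ and $\int D=0$, so $D$ takes both signs.

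For any CDF $H$ and $0<\varepsilon<1$, the mixtures $F_i=(1-\varepsilon)H+\varepsilon H_i$ also agree on the report. They have the same meeting points as $H_1$ and $H_2$. Integration by parts gives

$$\int_0^1(F_1^2-F_2^2)=-\varepsilon\Big\{2(1-\varepsilon)\int D\,dH+\varepsilon\int D\,d(H_1+H_2)\Big\}.$$

As $H$ varies, $\int D\,dH$ takes every value in a neighborhood of zero. For small $\varepsilon$, we can therefore make the right-hand side vanish. Since $\int F^2=1-m^2-2m(1-m)c$ (Sadatsafavi, Lee, and Petkau 2024), the two mixtures then have the same c-statistic. Adding $c$ to the report thus leaves its capacity unchanged.
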